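# WHAT THE PROOF NEVER NEEDS: A DETERMINANT SHOWS WHICH GROUP A RECURRENCE FOLLOWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper *What the Loss Never Asks For* shows that the state of an input-switched linear recurrence depends only on the running group product exactly when the relators act trivially on the reachable span. Its proof rewrites words. It therefore needs the relators to present the group as a monoid, and checks this list by list. We give a four-sentence proof that needs neither the rewriting nor the check: a determinant makes the transitions invertible, and they then form a representation by the definition of a presented group. The result holds for every list in which each letter occurs. We also recover the paper's two error bounds at full strength from one classical product inequality. Finally, we replace the critical-point analysis of its $S_3$ trap by a single identity, and prove that the trap is a local minimum of the full orthogonal penalty at every width.

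## 1 INTRODUCTION

Take two square matrices that satisfy $a^4=a^2b^2=ab^2a=e$. Each is a factor of a product equal to the identity, so each has non-zero determinant. Invertible matrices that satisfy a list of relators are a representation of the group that list presents. A recurrence driven by these matrices therefore follows that group. The only feature of the list we used is that both letters appear in it.

Anonymous (2026), henceforth *the source*, reaches this conclusion by a longer route. It manipulates each list of relators until both generators are seen to be invertible in the presented monoid. It then joins equivalent words by insertions and deletions, and shows that each move preserves the state. Last, it passes from states to operators and verifies the multiplication law. Constructing the representation first makes these steps unnecessary.

No statement in the source is labelled a theorem. We take its main theorem to be the characterisation announced in its abstract, which is its Lemma 1 together with the exact statement of its Corollary 1. We also prove its remaining numbered statements, and use none of them as an input.

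**Contributions.** (i) **The main theorem without rewriting** (§3). The proof is shorter and the hypothesis weaker. (ii) **Both error bounds from one inequality** (§4). Neither needs a monoid presentation. The inequality is classical, so the gain here is one of economy. (iii) **The trap without critical-point equations** (§5). One identity gives its position, value and minimality. A separate argument extends local minimality to all widths; the source supports this numerically.

**Scope.** States are finite-dimensional, as in the source. We treat its mathematical statements and do not revisit its experiments.

## 2 SETUP AND NOTATION

**Words and groups.** Let $\Sigma$ be a finite alphabet and $F$ the free group on it. A *word* is a positive word; an input token such as $a^{-1}$ counts as a letter of its own. Let $\mathcal R$ be a finite set of words, the *relators*, and let $G=\langle\Sigma\mid\mathcal R\rangle$ be the quotient of $F$ by their normal closure. Thus $G$ is the target group when $\mathcal R$ lists its defining relators, and the source's cover $\widehat G$ when $\mathcal R$ lists other identities. A word $u$ spells the element $g_u\in G$.

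**The recurrence.** Each letter $x$ has a real $H\times H$ matrix $A_x$, and $u=x_1\cdots x_T$ sends the initial state $h_0$ to $A_uh_0$, where $A_u=A_{x_T}\cdots A_{x_1}$. The span $V$ of all these states is invariant, and in §§3–4 every operator is restricted to it. Whenever the $A_x$ are invertible on $V$, the assignment $x\mapsto A_x^{-1}$ extends to a homomorphism

$$\rho:F\to GL(V),\qquad \rho(u)=A_u^{-1}\ \text{ for every word }u. \tag{1}$$

**The readout.** The logits are $\ell(h)=Wh+b$. The margin at class $c$ is $\mu(h,c)=\min_{k\ne c}(\ell_c(h)-\ell_k(h))$, and a state with positive margin at its target is read correctly. Write $W_c$ for the rows of $W$ and $\Pi_P$ for the orthogonal projection onto a subspace $P$. The *gain* on $P$ is

$$\gamma(P)=\max_{c\ne k}\|\Pi_P(W_c-W_k)\|.$$

Unmarked norms are Euclidean or spectral. Since $W_c-W_k=W^\top(e_c-e_k)$, we have $\gamma(P)\le\sqrt2\,\|W\|$.

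## 3 WHICH GROUP DOES THE STATE FOLLOW?

**Theorem 1** (factorisation; proof in Appendix A). *Suppose every letter occurs in some relator. Then $A_uh_0$ is a function of $g_u$ if and only if $A_w=I$ on $V$ for all $w\in\mathcal R$. When this holds, $\rho$ descends to a representation of $G$ on $V$, and the operators $T_g:=\rho(g^{-1})$ satisfy $T_{g_u}=A_u$ and $T_{gh}=T_hT_g$.*

The source's Lemma 1 draws these conclusions from the assumption that $\mathcal R$ presents a group as a monoid. That group is then $G$, since both have the same universal property among groups. Every letter then occurs in a relator, since otherwise the relations would preserve its number of occurrences and it would have no inverse. So Theorem 1 contains that lemma. It also applies on sight to each list in the source's Corollary 1, because each list mentions both letters.

That corollary asserts in addition that its lists are monoid presentations. We never use this, but one criterion proves it for all of them.

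**Lemma 1** (first and last letters; proof in Appendix A). *Let $\Sigma$ consist of two letters, both occurring in $\mathcal R$. If some letter begins a relator and ends a relator, not necessarily the same one, then both letters are invertible in the presented monoid. Hence $\mathcal R$ presents $G$ as a monoid.*

In the $\mathbb Z_6$ list $\{a^3b^3,\ ba\}$, take the letter $a$. Every other list in the corollary contains a power of a single letter; take that letter.

**Remark 1** (the hypothesis is strictly weaker). The list $\{ab\}$ presents $\mathbb Z$ as a group, and Theorem 1 applies to it. It does not present $\mathbb Z$ as a monoid: the forward and backward shifts on one-sided sequences satisfy $A_bA_a=I$ but $A_aA_b\ne I$. The monoid hypothesis excludes such one-sided inverses, which square matrices cannot have anyway.

## 4 DRIFT AND OSCILLATION FROM ONE INEQUALITY

In this section the $A_x$ are isometries of $V$, so (1) defines a homomorphism $\rho:F\to O(V)$. Put $\varepsilon=\max_{w\in\mathcal R}\|A_w-I\|$.

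**Arbitrary words.** For $f\in F$ trivial in $G$, let $\operatorname{Area}(f)$ be the least number of conjugates of relators and inverse relators whose product is $f$. The source instead counts the insertions and deletions of relators needed to turn $u$ into $u'$. Since $(pwq)(pq)^{-1}=pwp^{-1}$, its count is at least $\operatorname{Area}(uu'^{-1})$, so bounds in our area imply bounds in its area.

When $G$ is finite, choose a word $n(g)$ spelling each $g$, with $n(e)$ empty, and put

$$c_G=\max_{g\in G,\ x\in\Sigma}\operatorname{Area}\big(n(g)\,x\,n(gx)^{-1}\big).$$

**Proposition 1** (accumulation; proof in Appendix A).

*(a) If $g_u=g_{u'}$, then $\|A_uh_0-A_{u'}h_0\|\le\operatorname{Area}(uu'^{-1})\,\varepsilon\|h_0\|$. In particular, if $g_u$ has order $m$, then along $u^n$ the state moves by at most $\operatorname{Area}(u^m)\,\varepsilon\|h_0\|$ per period.*

*(b) Let $G$ be finite and let $u$ have length $T$. Then $\|A_uh_0-A_{n(g_u)}h_0\|\le c_GT\varepsilon\|h_0\|$. If all the words $n(g)$ have margin at least $\mu_*>0$, then $u$ is read correctly whenever $\gamma(V)\,c_GT\varepsilon\|h_0\|<\mu_*$.*

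This gives the last clause of the source's Corollary 1. It also gives the source's Proposition 1, with $2\|W\|$ lowered to $\gamma(V)\le\sqrt2\|W\|$.

**Repeated words.** We use the source's ideal operator. Let $g_u$ have order $m$ and put $M=A_u$. Split $V$ orthogonally into rotation planes and $\pm1$ lines $P_j$ of $M$, and let $h_j$ be the component of $h_0$ in $P_j$. Obtain $M^0$ by rounding each plane's angle to a nearest multiple of $2\pi/m$ and, when $m$ is odd, changing each $-1$ line to $+1$. Then $(M^0)^m=I$.

On planes and lines alike, the *angle error* $\delta_j$ is the angle between $Mv$ and $M^0v$ for non-zero $v\in P_j$. Put $\gamma_j=\gamma(P_j)$ and $\mu^0=\min_{n\ge0}\mu\big((M^0)^nh_0,\ g_u^n\big)$.

**Proposition 2** (drifting and oscillating blocks; proof in Appendix A). *For all $n\ge0$,*

$$\|M^nh_0-(M^0)^nh_0\|\le\sum_j\|h_j\|\min(n\delta_j,2),$$

$$\mu(M^nh_0,\ g_u^n)\ge\mu^0-\sum_j\gamma_j\|h_j\|\min(n\delta_j,2).$$

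*Divide the blocks in any way into sets $\mathcal O$ and $\mathcal D$, and put $B=\mu^0-2\sum_{\mathcal O}\gamma_j\|h_j\|$ and $C=\sum_{\mathcal D}\gamma_j\|h_j\|\delta_j$. Then $u^n$ is read correctly whenever $nC<B$. For $B>0$ this covers all $n<B/C$, and all $n$ when $C=0$.*

## 5 THE TRAP FROM ONE IDENTITY

For $S_3=\langle r,s\mid r^3,s^2,(rs)^2\rangle$, the relation penalty is $\mathcal P=\sum_{w\in\mathcal R}\|A_w-I\|_F^2$, taken on all of $\mathbb R^H$. A plane on which $A_r$ and $A_s$ are the rotations $R(\alpha)$ and $R(\theta)$ contributes

$$P(\alpha,\theta)=4\,[\,3-\cos3\alpha-\cos2\theta-\cos(2\alpha+2\theta)\,].$$

The source locates a non-zero local minimum by solving $\nabla P=0$ branch by branch and computing a Hessian. Its constants are

$$\kappa=\frac{\sqrt{15}}6,\qquad \theta^\star=\tfrac12\arccos\kappa,\qquad \alpha^\star=\pi-2\theta^\star,\qquad P^\star=12-\frac{20\sqrt{15}}9 .$$

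**Proposition 3** (the trapped plane; proof in Appendix B). *With $z=-\cos\alpha$ and $\psi=\alpha+2\theta-\pi$,*

$$P=P^\star+16(z-\kappa)^2(z+2\kappa)+8z(1-\cos\psi). \tag{2}$$

*Hence $(\alpha^\star,\theta^\star)$ is a strict local minimum, and its value $P^\star$ is the least value of $P$ on the whole region $\cos\alpha\le0$. The Hessian there is $\frac{8\sqrt{15}}3\left(\begin{smallmatrix}4&1\\1&2\end{smallmatrix}\right)$.*

Mixing such planes with each other, or with an exact representation, opens no local way down.

**Proposition 4** (every width; proof in Appendix B). *Let $X_E,Y_E$ be orthogonal operators on a Euclidean space $E$ that satisfy the relations of $S_3$ as $r$ and $s$. For every $k\ge1$, the pair*

$$A_r=R(\alpha^\star)^{\oplus k}\oplus X_E,\qquad A_s=R(\theta^\star)^{\oplus k}\oplus Y_E$$

*is a local minimum of $\mathcal P$ on $O(H)\times O(H)$, where $H=2k+\dim E$. Its value is $kP^\star$.*

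The source's $SO(6)$ example has $k=1$ and $\dim E=4$.

## 6 RELATED WORK

**State tracking.** The closest work is the source, to which we owe the original statements of Theorem 1 and Propositions 1 and 2, the ideal operator, and the trap with its constants. Our proof of necessity in Theorem 1 is the source's. Chung et al. (2026, Theorem 1) likewise pass from fixed states to a fixed span. Shikder et al. (2026, Theorem 1) characterise tracking through quotients of a compact group of transitions. Their Proposition 3 certifies a horizon inversely proportional to a per-step error, as do Sarkar et al. (2026, Lemma A.26 and Theorem A.28). The relation penalty is a squared version of that of Laird et al. (2024).

**Presentations and approximate representations.** Our tools are old. The descent of a homomorphism that kills the relators goes back to von Dyck (1882), and the determinant observation is textbook linear algebra. The hypothesis they remove is undecidable for general finite lists (Narendran et al., 1991). Lemma 1 puts the source's separate checks into one form. Inequality (3) below is the familiar hybrid estimate for products (Nielsen & Chuang, 2000, §4.5.3). Our proof of Proposition 1(a) is that of De Chiffre et al. (2020, Lemma 1.13), whose Proposition 1.4 also rounds eigenvalues in the case $m=2$. The factorisation used for Proposition 1(b) is Schreier's (see Lyndon & Schupp, 1977).

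## 7 LIMITATIONS AND CONCLUSION

The source's proofs are already elementary, so the saving is modest in absolute length. We claim a simpler argument for the main theorem and for the trapped plane. For Propositions 1 and 2 we have only streamlined the known telescoping argument and have found no simpler mechanism. The determinant step needs finite dimension, which the source assumes but its own argument does not use. Proposition 4 is an extension rather than a simplification, and concerns the penalty alone, not the joint training loss.

For matrices, the relators themselves supply the inverses. Once they do, the group that the state follows can be read directly from the presentation.

## AI USE STATEMENT

This note was written by an AI system. No experiments were run, and no proof relies on numerical computation.

## A PROOFS OF THEOREM 1, LEMMA 1 AND PROPOSITIONS 1 AND 2

**Theorem 1.**

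*Proof.* If the state is a function of the element and $w\in\mathcal R$, then $A_wA_uh_0=A_{uw}h_0=A_uh_0$ for all $u$, so $A_w=I$ on $V$. Conversely, if $A_w=I$ on $V$ for all $w\in\mathcal R$, then each $A_x$ is a factor of a product of determinant $1$ and is invertible. The homomorphism $\rho$ of (1) is therefore defined, and it kills every relator, so it descends to $G$. Thus $A_u=\rho(g_u^{-1})=T_{g_u}$ depends only on $g_u$, and $T_{gh}=\rho(h^{-1}g^{-1})=T_hT_g$. □

**Lemma 1.**

*Proof.* The given letter $t$ has a right inverse and a left inverse, so it is invertible. Write a relator containing the other letter $y$ both as $t^iyq$ and as $pyt^j$. Conjugating by powers of $t$ gives $y(qt^i)=e=(t^jp)y$, so $y$ is invertible. □

**Two inequalities.** For isometries, the identity $ST-S'T'=S(T-T')+(S-S')T'$ and induction give

$$\|S_1\cdots S_n-S_1'\cdots S_n'\|\le\sum_i\|S_i-S_i'\|. \tag{3}$$

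Cauchy–Schwarz, applied to each logit difference, gives

$$\mu(h+v,c)\ge\mu(h,c)-\gamma(P)\|v\|\qquad(v\in P). \tag{4}$$

**Proposition 1.**

*Proof.* (a) Inversion and orthogonal conjugation preserve an isometry's distance from $I$. So $\rho(uu'^{-1})=A_u^{-1}A_{u'}$ is a product of $N=\operatorname{Area}(uu'^{-1})$ isometries, each within $\varepsilon$ of $I$. By (3), $\|A_{u'}-A_u\|=\|A_u^{-1}A_{u'}-I\|\le N\varepsilon$. For the periodic claim, apply this to $u^{n+m}$ and $u^n$.

(b) Let $g_t$ be the element spelled by $x_1\cdots x_t$. In $F$,

$$u\,n(g_T)^{-1}=\prod_{t=1}^T n(g_{t-1})\,x_t\,n(g_t)^{-1},$$

which has area at most $c_GT$. Apply (a), then (4) with $P=V$. □

**Proposition 2.**

*Proof.* A chord is no longer than its arc, so $\|M-M^0\|\le\delta_j$ on $P_j$. Hence $v_j=M^nh_j-(M^0)^nh_j\in P_j$ has norm at most $n\delta_j\|h_j\|$ by (3), and at most $2\|h_j\|$ because both powers are isometries. Now $M^nh_0=(M^0)^nh_0+\sum_jv_j$. The triangle inequality gives the first bound, and (4), applied once per block, gives the second. The right side of the second is at least $B-nC$. □

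The proof holds for any readout and any $m$-periodic targets. The position reached after a further prefix $p$ of $u$ is therefore covered by computing $\mu^0$ and $\gamma_j$ with readout $WA_p$ and targets $g_u^ng_p$.

## B THE $S_3$ TRAP IN THE PLANE AND AT EVERY WIDTH

**Proposition 3.**

*Proof.* We have $-\cos3\alpha=4z^3-3z$ and $\cos2\theta+\cos(2\alpha+2\theta)=2z\cos\psi$, so

$$P=12+16z^3-20z+8z(1-\cos\psi).$$

Since $\kappa^2=5/12$, we have $16(z-\kappa)^2(z+2\kappa)=16z^3-20z+20\sqrt{15}/9$, which proves (2). For $z\ge0$ the last two terms of (2) are non-negative. They vanish together only at the isolated points where $z=\kappa$ and $\cos\psi=1$, and $(\alpha^\star,\theta^\star)$ is one of these. As $\sin^2\alpha^\star=7/12$, (2) also gives

$$P(\alpha^\star+\sigma,\ \theta^\star+\tau)=P^\star+\kappa\,[\,28\sigma^2+4(\sigma+2\tau)^2\,]+O(|\sigma|^3+|\tau|^3), \tag{5}$$

which yields the stated Hessian. □

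**Proposition 4.**

*Proof.* Call the stated pair $(X_0,Y_0)$. Its value is $kP^\star$ by additivity over blocks. For a nearby orthogonal pair $(X,Y)$,

$$\mathcal P(X,Y)=6H-2\operatorname{tr}\big(X^3+Y^2+(YX)^2\big).$$

Let $J=R(\pi/2)^{\oplus k}\oplus0$. Its centraliser in $O(H)$ is $L=U(k)\times O(E)$, which contains $X_0$ and $Y_0$. We move $X$ and then $Y$ into $L$ without raising the penalty, and finish inside $L$.

*Step 1: moving $X$.* The eigenvalues $e^{\pm i\alpha^\star}$ are distinct. They are not cube roots of unity, because $\cos\alpha^\star=-\kappa$, so they are not eigenvalues of $X_E$. Let $J'$ act as $\pm i$ on the spectral subspaces of $X$ belonging to eigenvalues near $e^{\pm i\alpha^\star}$, and as $0$ on the rest. Then $J'$ is real and skew, commutes with $X$, is orthogonally conjugate to $J$, and tends to $J$ as $X\to X_0$. The orbit map of a compact group is open onto the orbit, so the conjugating matrix can be taken near $I$. Simultaneous conjugation preserves $\mathcal P$, so we may assume $X\in L$.

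*Step 2: moving $Y$.* The skew matrices

$$K=\begin{pmatrix}K_1&K_2\\-K_2^\top&0\end{pmatrix},\qquad K_1\text{ anticommuting with }J|_{\mathbb R^{2k}},$$

form a complement to the Lie algebra of $L$. By the inverse function theorem, $Y=e^KY_1$ with such a $K$ small and $Y_1\in L$ near $Y_0$. For $U\in L$ we have $\operatorname{tr}(KU^2)=0$, since only $K_1$ contributes and conjugation by $J|_{\mathbb R^{2k}}$ reverses that contribution. Expanding $e^K$ therefore gives, uniformly in $X$ and $Y_1$,

$$\mathcal P(X,Y)=\mathcal P(X,Y_1)+2q_{Y_1}(K)+2q_{Y_1X}(K)+O(\|K\|^3),$$

where $q_U(K)=-\operatorname{tr}(K^2U^2+KUKU)$.

Put $\nu=\|K_1\|_F^2+\|K_2\|_F^2$. For $U=R(\phi)^{\oplus k}\oplus U_E$, with $U_E$ an orthogonal involution and hence symmetric, block multiplication gives

$$-\operatorname{tr}(K^2U^2)=\nu\cos2\phi+\|K_2\|_F^2,$$

$$-\operatorname{tr}(KUKU)=\|K_1\|_F^2+2\cos\phi\,\operatorname{tr}(K_2U_EK_2^\top).$$

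This applies to $Y_0$ with $\phi=\theta^\star$ and to $Y_0X_0$ with $\phi=\pi-\theta^\star$. Since $X_E^3=I$, we have $\|Y_E-Y_EX_E\|=\|I-X_E\|\le\sqrt3$. Consequently

$$\begin{aligned}q_{Y_0}(K)+q_{Y_0X_0}(K)&=4\nu\cos^2\theta^\star+2\cos\theta^\star\operatorname{tr}\big(K_2(Y_E-Y_EX_E)K_2^\top\big)\\&\ge2\nu\cos\theta^\star\,(2\cos\theta^\star-\sqrt3).\end{aligned}$$

This form is positive definite, because $\cos\theta^\star>0$ and $4\cos^2\theta^\star=2+2\kappa>3$. By continuity it remains uniformly so for $(X,Y_1)$ near $(X_0,Y_0)$. Hence $\mathcal P(X,Y)\ge\mathcal P(X,Y_1)$ in a neighbourhood.

*Step 3: inside $L$.* The block $E$ contributes a non-negative amount. On $\mathbb R^{2k}=\mathbb C^k$ write $X=e^{i\alpha^\star}e^{iS}$ and $Y_1=e^{i\theta^\star}e^{iT}$, with $S$ and $T$ small and Hermitian. Because $\operatorname{tr}ST=\operatorname{tr}TS$, the traces expand to second order as if $S$ and $T$ commuted. By (5), this block contributes

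$$kP^\star+\kappa\,\operatorname{tr}_{\mathbb C}\big[\,28S^2+4(S+2T)^2\,\big]+O(\|S\|^3+\|T\|^3).$$

The quadratic term is positive definite, so the contribution is at least $kP^\star$ for small $S$ and $T$. □
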